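# A short proof of the dual characterization of law invariance on ergodic probability spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Shapiro, which states that a real valued coherent risk measure on $L_p$, $1\le p<\infty$, over a nonatomic probability space is law invariant iff its dual set is invariant under measure-preserving transformations. In this generality the statement is false. We show that it holds exactly on those nonatomic spaces where the group of measure-preserving transformations is ergodic. These include all standard nonatomic spaces. The proof rests on a single exchange of two sets. The same argument identifies what invariance of the dual set means on an arbitrary probability space.

**Key Words:** coherent risk measures, law invariance, dual representation, measure-preserving transformations, ergodicity.

## 1 Introduction

A coherent risk measure is a worst case expectation over a set of probability densities, called its dual set. Most risk measures used in stochastic programming are law invariant, and one would like to read this property off the dual set. Theorem 3.2 of Shapiro [13] gives such a criterion on nonatomic spaces: the dual set should be invariant under one-to-one onto measure-preserving transformations.

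Necessity of this condition follows by a change of variables, and the difficulty is in sufficiency. The proof in [13] asserts that identically distributed random variables $Z,Z'$ satisfy $Z'=Z\circ T$ for some such transformation $T$. This fails already on the unit interval (Example 2). Moreover, on some nonatomic spaces the theorem itself fails (Example 3), so it cannot be proved exactly as stated. We prove it on every nonatomic space on which it is true.

The closest earlier work is Jouini, Schachermayer and Touzi [7, Appendix], where transformation invariance and law invariance are shown to agree on *standard* spaces. The usual argument discretizes $Z$ and $Z'$, applies the isomorphism theorem for measure spaces to each pair of corresponding level sets, and glues the resulting maps. For a recent treatment on standard Borel spaces we refer to Cavagnari, Savaré and Sodini [4]. In ergodic theory, sets of equal measure are matched by the exhaustion method of Hopf [6] and Dye [5], which assembles a maximal family of partial maps (see [10, section 2]). The role of ergodicity is well known in that theory (cf. [3, Propositions 3.10 and 3.12]), and the idea of exchanging two sets comes from there.

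The simplification offered here is that the level sets never have to be matched. We consider the infimum over $T$ of the probability that $Z\circ T\ne Z'$. If it were positive, one exchange would improve every $T$ by a fixed amount, which is impossible. This needs no isomorphisms between level sets, no maximal family and no repair of maps on null sets. Its only input is an inequality which follows from Fubini's theorem on the unit interval, and from a minimum norm argument on a general ergodic space.

Section 2 recalls the dual representation, and section 3 contains the theorem and its proof. Section 4 gives the examples and a version for arbitrary probability spaces. It ends with an independent proof for the unit interval, based on sampling.

We write $Z\overset{\mathcal D}{\sim}Z'$ if $Z$ and $Z'$ have the same distribution, $\mathbf 1_A$ for the indicator function of $A$, and $\langle Z,\zeta\rangle:=\mathbb E[Z\zeta]$.

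## 2 Risk Measures and Transformations

Let $(\Omega,\mathcal F,P)$ be a probability space and $\mathcal Z:=L_p(\Omega,\mathcal F,P)$, with $p\in[1,\infty)$. A function $\rho:\mathcal Z\to\mathbb R$ is a *coherent risk measure* if it is monotone, convex, positively homogeneous and satisfies $\rho(Z+a)=\rho(Z)+a$ for $a\in\mathbb R$ (Artzner et al [2]). It is *law invariant* if $Z\overset{\mathcal D}{\sim}Z'$ implies $\rho(Z)=\rho(Z')$.

We use the following standard result of Ruszczyński and Shapiro [12]. Every coherent risk measure $\rho:\mathcal Z\to\mathbb R$ is norm continuous, and

$$\rho(Z)=\sup_{\zeta\in\mathfrak A}\langle Z,\zeta\rangle,\quad Z\in\mathcal Z,\tag{2.1}$$

where the *dual set* is

$$\mathfrak A:=\big\{\zeta\in\mathcal Z^*:\ \zeta\ge0,\ \mathbb E[\zeta]=1,\ \langle Z,\zeta\rangle\le\rho(Z)\ \ \forall Z\in\mathcal Z\big\}.\tag{2.2}$$

Let $\mathfrak G$ be the group of bijections $T:\Omega\to\Omega$ such that $T$ and $T^{-1}$ are measurable and preserve $P$. The set $\mathfrak A$ is *invariant* if $\zeta\circ T\in\mathfrak A$ for all $\zeta\in\mathfrak A$ and $T\in\mathfrak G$. The change of variables used in [13] gives the following.

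- The set $\mathfrak A$ is invariant iff

$$\rho(Z\circ T)=\rho(Z),\quad\forall Z\in\mathcal Z,\ \forall T\in\mathfrak G.\tag{2.3}$$

Indeed, $\langle Z\circ T,\zeta\circ T\rangle=\langle Z,\zeta\rangle$. If $\mathfrak A$ is invariant, then $\zeta\mapsto\zeta\circ T$ maps $\mathfrak A$ onto itself, and (2.3) follows from (2.1). If (2.3) holds and $\zeta\in\mathfrak A$, then $\langle Z,\zeta\circ T\rangle=\langle Z\circ T^{-1},\zeta\rangle\le\rho(Z)$ for all $Z$, and hence $\zeta\circ T\in\mathfrak A$ by (2.2).

**Definition 2.1** An event $D\in\mathcal F$ is *invariant* if $\mathbf 1_D\circ T=\mathbf 1_D$ a.e. for every $T\in\mathfrak G$. The probability space is *ergodic* if every invariant event has probability $0$ or $1$.

## 3 Law Invariance

Statement (iii) below is the conclusion of [13, Theorem 3.2].

**Theorem 3.1** *Let $(\Omega,\mathcal F,P)$ be nonatomic and $p\in[1,\infty)$. Then the following are equivalent.*

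*(i) The space is ergodic.*

*(ii) For all $A,B\in\mathcal F$,*

$$\sup_{R\in\mathfrak G}P\big(B\cap R^{-1}(A)\big)\ge P(A)P(B).\tag{3.1}$$

*(iii) A coherent risk measure $\rho:\mathcal Z\to\mathbb R$ is law invariant iff its dual set $\mathfrak A$ is invariant.*

**Proof.** (ii) ⇒ (iii). Since $Z\circ T\overset{\mathcal D}{\sim}Z$, law invariance implies (2.3), and hence invariance of $\mathfrak A$.

Conversely, suppose that (2.3) holds and let $Z\overset{\mathcal D}{\sim}Z'$. Take Borel functions $f_k$ of finite range with $|f_k(z)|\le|z|$ and $f_k(z)\to z$. Then $f_k(Z)\overset{\mathcal D}{\sim}f_k(Z')$, and these variables converge in $\mathcal Z$ to $Z$ and $Z'$. By continuity of $\rho$ we may therefore assume that $Z$ and $Z'$ take values in a set of $n$ points. Put

$$\delta:=\inf_{T\in\mathfrak G}P(Z\circ T\ne Z'),$$

and suppose that $\delta>0$. Fix $T\in\mathfrak G$ and let $Y:=Z\circ T$. For one of the $n$ values $a$, the first of the disjoint events

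$$A:=\{Y=a,\ Z'\ne a\},\qquad B:=\{Y\ne a,\ Z'=a\}$$

has probability at least $\delta/n$. Also $P(B)=P(A)$, because $P(Y=a)=P(Z'=a)$. By (3.1) there is $R\in\mathfrak G$ such that $C:=B\cap R^{-1}(A)$ has probability at least $\delta^2/(2n^2)$.

The sets $C\subset B$ and $R(C)\subset A$ are disjoint. Let $S\in\mathfrak G$ be the map that exchanges them, equal to $R$ on $C$, to $R^{-1}$ on $R(C)$, and to the identity elsewhere. It moves only points at which $Y\neq Z'$, and on $C$ we have $Y\circ S=a=Z'$. Therefore

$$\delta\le P(Z\circ T\circ S\ne Z')\le P(Z\circ T\ne Z')-\frac{\delta^2}{2n^2}.\tag{3.2}$$

Taking the infimum over $T$ gives a contradiction, so $\delta=0$. Since $Z$ and $Z'$ are bounded, there are $T_k\in\mathfrak G$ with $Z\circ T_k\to Z'$ in $\mathcal Z$. Thus $\rho(Z')=\lim_k\rho(Z\circ T_k)=\rho(Z)$.

(i) ⇒ (ii). We use the minimum norm argument of Alaoglu and Birkhoff [1]. Let $K$ be the closed convex hull of $\{\mathbf 1_A\circ R:R\in\mathfrak G\}$ in $L_2$, and let $g$ be its unique element of minimal norm. For $T\in\mathfrak G$ the isometry $h\mapsto h\circ T$ maps $K$ onto itself, so $g\circ T=g$ a.e. The events $\{g>t\}$ are thus invariant, and $g$ is a.e. constant by (i). All elements of $K$ have mean $P(A)$, so $g=P(A)$. Hence

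$$\sup_{R\in\mathfrak G}\langle\mathbf 1_A\circ R,\mathbf 1_B\rangle\ge\langle g,\mathbf 1_B\rangle=P(A)P(B).\tag{3.3}$$

(iii) ⇒ (i). Suppose that $D$ is invariant and $0<P(D)<1$. The coherent risk measure $\rho(Z):=\mathbb E[Z\mathbf 1_D]/P(D)$ has the invariant dual set $\{\mathbf 1_D/P(D)\}$. Since the space is nonatomic, there are events $A\subset D$ and $B\subset\Omega\setminus D$ of equal positive probability. Then $\mathbf 1_A\overset{\mathcal D}{\sim}\mathbf 1_B$, while $\rho(\mathbf 1_A)>0=\rho(\mathbf 1_B)$. So (iii) fails. ∎

Only the last implication uses nonatomicity.

The implication (ii) ⇒ (iii) also holds for $p=\infty$, provided that (2.1) holds with $\mathfrak A$ defined by (2.2) as a subset of $L_1$. In that case take $f_k$ converging uniformly on bounded sets, and note that $\rho$ is continuous in the sup-norm. In the final step, dominated convergence gives $\langle Z',\zeta\rangle=\lim_k\langle Z\circ T_k,\zeta\rangle\le\rho(Z)$ for every $\zeta\in\mathfrak A$. Thus $\rho(Z')\le\rho(Z)$, and equality follows by symmetry.

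## 4 Applications and Examples

### 4.1 Ergodic and Nonergodic Spaces

**Example 1** Let $\Omega=[0,1)$ with Lebesgue measure, and let $R_t(\omega):=\omega+t \pmod 1$. By Fubini's theorem,

$$\int_0^1P\big(B\cap R_t^{-1}(A)\big)\,dt=\int_B\int_0^1\mathbf 1_A(R_t(\omega))\,dt\,d\omega=P(A)P(B).\tag{4.1}$$

This proves (3.1) directly, so here (4.1) and the first part of the proof of Theorem 3.1 make up the whole argument. With coordinatewise addition, the same computation applies to every product $[0,1)^I$, $I\neq\emptyset$, with the product sigma algebra and measure.

A nonatomic space is *standard* if there is a bimeasurable measure-preserving bijection $\varphi$ from a subset of full measure onto a set $J\subset[0,1)$ of full measure. For each $t$, the set $J_t:=\bigcap_{k\in\mathbb Z}R_t^k(J)$ has full measure and is mapped onto itself by $R_t$. The map equal to $\varphi^{-1}\circ R_t\circ\varphi$ on $\varphi^{-1}(J_t)$, and to the identity elsewhere, belongs to $\mathfrak G$. So (3.1) holds on all standard nonatomic spaces. By the isomorphism theorem [9, Theorem 17.41], these include all nonatomic Borel probability measures on Polish spaces. We use that theorem only to recognize these examples.

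**Example 2** The infimum $\delta$ cannot be replaced by an exact identity for general random variables, as is well known. On $[0,1)$ the variables $Z(\omega):=\omega$ and $Z'(\omega):=2\omega\pmod 1$ are both uniform. If $Z'=Z\circ T$ a.e., then $T(\omega)=T(\omega+1/2)$ for a.e. $\omega<1/2$. So $T$ is not one-to-one.

**Example 3** The following space is of the nonhomogeneous type familiar from Maharam [11]. Let $\Omega$ be the disjoint union of $\Omega_0:=[0,1)$ and $\Omega_1:=[0,1)^I$, where $I$ is uncountable. Give each part its measure from Example 1, multiplied by $1/2$. This space is nonatomic.

For $i\in I$ define $\varepsilon_i:=0$ on $\Omega_0$. On $\Omega_1$ put $\varepsilon_i(\omega):=1$ if $\omega_i<1/2$, and $\varepsilon_i(\omega):=-1$ otherwise. Let $T:\Omega\to\Omega$ be measure-preserving. The functions $\varepsilon_i\circ T$ are orthogonal and have equal norms. By Bessel's inequality, each element of $L_2$ is orthogonal to all but countably many of them. Since $L_2(\Omega_0)$ is separable, some $\varepsilon_i\circ T$ is orthogonal to all of $L_2(\Omega_0)$, and so vanishes a.e. on $\Omega_0$.

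But $|\varepsilon_i\circ T|=\mathbf 1_{\Omega_1}\circ T$. Hence $T$ maps almost all of $\Omega_0$ into $\Omega_0$, and since $T$ preserves $P$, the event $\Omega_0$ is invariant. Consequently the coherent risk measure

$$\rho(Z):=2\,\mathbb E[Z\mathbf 1_{\Omega_0}]$$

has an invariant dual set. It is not law invariant, since $\rho(\mathbf 1_{\Omega_0})=1$ and $\rho(\mathbf 1_{\Omega_1})=0$. The example remains valid if the space is completed, or if noninvertible transformations are allowed.

### 4.2 Arbitrary Probability Spaces

Let $\mathcal I$ be the sigma algebra of invariant events. Write $Z\approx Z'$ if $Z$ and $Z'$ have the same conditional distribution given $\mathcal I$, that is,

$$P(\{Z\le z\}\cap D)=P(\{Z'\le z\}\cap D),\quad\forall z\in\mathbb R,\ \forall D\in\mathcal I.$$

On an ergodic space this is just $Z\overset{\mathcal D}{\sim}Z'$.

**Proposition 4.1** *Let $(\Omega,\mathcal F,P)$ be any probability space, $p\in[1,\infty)$, and $\rho:\mathcal Z\to\mathbb R$ a coherent risk measure. Then $\mathfrak A$ is invariant iff $Z\approx Z'$ implies $\rho(Z)=\rho(Z')$.*

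**Proof.** Since $Z\circ T\approx Z$, the stated condition implies (2.3).

For the converse, repeat the proof of (ii) ⇒ (iii) with $Z\approx Z'$. This relation is preserved by the functions $f_k$. Since $Y\approx Z'$, the events $A$ and $B$ of that proof satisfy $P(A\cap D)=P(B\cap D)$ for all $D\in\mathcal I$. It suffices to verify (3.1) for such a pair.

Let $g$ be the element of minimal norm constructed above. It is $\mathcal I$-measurable, and $g\circ R=g$ a.e. for every $R\in\mathfrak G$. Hence

$$\langle\mathbf 1_A\circ R,g\rangle=\langle\mathbf 1_A,g\rangle=\langle\mathbf 1_B,g\rangle.$$

Passing to the closed convex hull $K$, which contains $g$, we obtain

$$\langle g,\mathbf 1_B\rangle=\mathbb E[g^2]\ge(\mathbb E[g])^2=P(A)P(B).$$

The inequality in (3.3) now gives (3.1). ∎

### 4.3 A Sampling Proof on the Unit Interval

On the unit interval it is not even necessary to move $Z$ toward $Z'$, because $\rho(Z)$ can be recovered from a random sample. The argument below is independent of section 3 and is modeled on Bernstein's proof of the Weierstrass approximation theorem. Step function models of sample estimators are standard for risk measures already known to be law invariant (e.g., Kania [8]). Here law invariance is the conclusion.

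**Proposition 4.2** *Let $\Omega=[0,1)$ with Lebesgue measure and $p\in[1,\infty)$. If $\rho:\mathcal Z\to\mathbb R$ is continuous and satisfies (2.3), then it is law invariant.*

**Proof.** Let $s(x_1,\dots,x_n)$ be the step function equal to $x_i$ on $[\frac{i-1}n,\frac in)$. Permutations of these intervals belong to $\mathfrak G$, so $\rho(s(\cdot))$ is a symmetric function. Let $U_1,\dots,U_n$ be independent uniform variables on an auxiliary space, with order statistics $U_{(1)}\le\dots\le U_{(n)}$. Define the random step function

$$M_nZ:=s\big(Z(U_{(1)}),\dots,Z(U_{(n)})\big).$$

By symmetry, $\rho(M_nZ)=\rho\big(s(Z(U_1),\dots,Z(U_n))\big)$. The distribution of this variable depends only on the distribution of $Z$. So it suffices to show that $\rho(M_nZ)\to\rho(Z)$ in probability. By continuity of $\rho$, this follows from

$$\mathbb E\,\|M_nZ-Z\|_p^p\to0,\tag{4.2}$$

where the expectation is over the sample.

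The map $M_n$ is linear and $\mathbb E\|M_nZ\|_p^p=\|Z\|_p^p$. It is therefore enough to check (4.2) for the functions $Z=\mathbf 1_{[0,a)}$, whose linear span is dense in $\mathcal Z$. For these, $M_nZ=\mathbf 1_{[0,N/n)}$, where $N:=\#\{i:U_i<a\}$ is binomial. The left side of (4.2) then equals $\mathbb E|N/n-a|\le1/(2\sqrt n)$. ∎
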